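# Exact conversion of weak, bounded-range cross-talk in readout and gate noise into independent errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Readout errors in quantum devices are correlated, while many guarantees for algorithms that process measurement data assume independent errors. We show that known stochastic readout noise of bounded range and sufficiently small strength can be converted exactly into independent bit flips by randomized post-processing of each shot. No shot is discarded or reweighted. Noise of range $\Delta$ and local stochastic strength $\theta$ becomes independent noise of rate $24\Delta^2\theta$, for any number $N$ of qubits, and the post-processing takes polynomial time with high probability. The result covers weakly noisy clusters and neighbours models. After twirling, it also covers coherent readout errors and gate noise correlated in space and time, under the same range and strength assumptions. For twirled bounded-range noise of any strength, we characterize when a conversion at a size-independent rate exists. For independent multi-qubit flips on a bounded-degree hypergraph, we determine the optimal rate in the weak-noise limit. As an application, all outcome probabilities can be mitigated to fixed additive accuracy under such cross-talk with $\exp(O(N^{1/3}))$ shots, and with polynomially many shots when the ideal distribution has polynomial support.

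## I. Introduction

The simplest description of a noisy multi-qubit detector is the tensor product noise (TPN) model, in which each bit is misread independently [2,4]. Real detectors exhibit cross-talk, and several models account for it [3–6]. Tuziemski et al. [1] developed overlapping detector tomography and used it to reconstruct clusters and neighbours (CN) models of devices with 79 and 127 qubits. These models mitigated errors in local energies better than the TPN model did. Their work also points to spatial and temporal cross-talk in gates as the next problem.

A reconstructed model is usually used by inverting it. The inverse has negative entries, so it corrects averages and does not produce corrected shots. The same holds for twirled readout mitigation [7] and probabilistic error cancellation [8,9]. Decoders, feed-forward and sampling algorithms need individual shots. Randomized compiling [10] does act on individual shots, but it only makes the noise stochastic and leaves correlations in it. This raises a basic question: can a detector with known cross-talk be turned into a detector without it?

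In this work we show that it can, if the noise is weak and has bounded range. One adds further flips, correlated so that the total error is exactly independent. The required rate does not grow with the size of the device. We give an exact sampler for the added flips, treat strong twirled noise, and find the optimal rate in a standard model. The same construction makes randomized compiling produce independent depolarizing noise. Guarantees proved for independent noise at the resulting rate then apply to the correlated device.

The question is one of channel degradation in the sense of Blackwell [12]. Its Gaussian analogue is familiar: noise of covariance $\Sigma$ is made white by adding noise of covariance $s^2I-\Sigma$ [16]. The closest discrete result we know is the domination theorem of Liggett, Schonmann and Stacey [15]. There the added errors depend on the actual error pattern, which an experimenter cannot see. Refs. [13,14] concern the opposite direction, from symmetric or independent noise to a given noise, with bounds that deteriorate exponentially in the block length. Noise tailoring [11] reshapes the noise of individual gates, in general with signed weights.

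If the noise is a product of commuting local channels, each factor can be treated separately. This easy construction is not available for the CN model, whose inverse need not have bounded range, or for general bounded-range noise. We are not aware of an earlier size-independent conversion in either case. Our proofs use classical tools for polymer models, which are credited in Sec. V.

#### 1. Basic definitions

Each of $N$ sites carries a symbol from a group $\mathcal A$ of size $m$. For readout, $\mathcal A=\mathbb Z_2$ and $m=2$. For Pauli errors, $\mathcal A=\mathbb Z_2^2$ and $m=4$. A noise matrix $\Lambda(x|y)$ gives the probability that $y\in\mathcal A^N$ is changed to $x$, and $E=x-y$ is the error. The noise is *additive* if the law $\mu$ of $E$ does not depend on $y$.

A detector with stochastic noise has effects $M_x=\sum_y\Lambda(x|y)|y\rangle\langle y|$. Any POVM with outcomes in $\{0,1\}^N$ takes this form after random $Z$ gates, with $\Lambda(x|y)=\langle y|M_x|y\rangle$. Random $X$ gates, undone on the recorded bits, also make the noise additive. As in [1], we neglect errors in these gates.

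Let $B_q=b_q^{\otimes N}$, where $b_q$ keeps a symbol with probability $1-q$ and otherwise replaces it by a uniformly chosen different symbol.

**Definition 1.** A *decorrelator of rate $q$* for $\Lambda$ is a stochastic matrix $\Gamma$ with
$$\Gamma\Lambda=B_q .\tag{1}$$

Replacing each outcome $x$ by a sample from $\Gamma(\cdot|x)$ then gives exactly a TPN detector. This is an identity of POVMs, so it holds for all input states, including entangled ones.

#### 2. Correlated noise models

**Definition 2.** The noise has *range $\Delta$* if there are sets $R_j\ni j$ of size at most $\Delta$, with every site in at most $\Delta$ of them, that satisfy two conditions. Writing $R_T=\bigcup_{j\in T}R_j$:

1. The law of $E_T$ given $y$ depends only on $y_{R_T}$.
2. If $R_T\cap R_{T'}=\emptyset$, then $E_T$ and $E_{T'}$ are independent given $y$.

It has *strength $\theta$* if $\Pr(E_j\ne0\text{ for all }j\in T\mid y)\le\theta^{|T|}$ for all $T$ and $y$.

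No geometry is assumed. The strength condition is the usual local stochastic one. Every $T$ contains at least $|T|/\Delta^2$ sites with disjoint sets $R_j$. Hence single-site error probabilities at most $p$ already imply strength $p^{1/\Delta^2}$.

The CN model [1,3] is
$$\Lambda(x|y)=\prod_\chi\Lambda_\chi^{y_{\mathcal N_\chi}}(x_{\mathcal C_\chi}|y_{\mathcal C_\chi}),\tag{2}$$
where the clusters $\mathcal C_\chi$ partition the qubits and $\mathcal N_\chi$ are their neighbourhoods. We take $R_j=\mathcal C_\chi\cup\mathcal N_\chi$ for $j\in\mathcal C_\chi$. If clusters have at most $k$ qubits and each cluster is misread with probability at most $p$, the strength is at most $p^{1/k}$.

Another example is a constant-depth circuit of few-qubit channels, with a bounded number of ancillas per site, followed by measurement. Its dephased POVM has bounded range, with $R_j$ the backward light cone. Twirling with $X$ gates increases neither range nor strength.

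We call the noise *explicit* if the sets $R_j$ are given and the table $\Pr(E_T|y_{R_T})$ can be computed in $c^{|R_T|}$ operations, for a constant $c$. Both examples are explicit. Running times count exact arithmetic operations and draws of uniform random numbers.

## II. Results

### A. Decorrelation of weak cross-talk

For invertible noise the only candidate in Eq. (1) is $\Gamma=B_q\Lambda^{-1}$. The total negative weight in a column of $\Lambda^{-1}$ is typically exponential in $N$. Our main result is that independent noise of constant rate cancels all of it.

**Theorem 1.** *Let $\Lambda$ have range $\Delta$ and strength $\theta>0$, and suppose*
$$24(m-1)\Delta^2\theta\le q<1-1/m.$$
*Then $\Lambda$ has a decorrelator $\Gamma$ of rate $q$.*

*If $\Lambda$ is explicit, there is an algorithm that, given $x$, returns an exact sample from $\Gamma(\cdot|x)$. It uses $\mathrm{poly}(N/\delta)$ operations with probability at least $1-\delta$. If also $q\ge C\theta$, its expected running time is $O(N)$. The constant $C$ and the implied constants depend only on $\Delta$ and $c$.*

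In particular, a CN detector becomes a TPN detector of rate $24\Delta^2p^{1/k}$ whenever this number is below $1/2$. No extra gates are needed, so the procedure applies to data already recorded. If $\Lambda$ is additive, so is $\Gamma$, and the added flips can be drawn before the shot is taken.

For coherent errors, some operation before the measurement is unavoidable. Suppose post-processing alone gave a TPN detector with $q<1/2$. The span of the $2^N$ original effects would then contain all diagonal matrices, so these effects would be diagonal.

A similar statement holds for continuous-time Markov models [4] and Pauli–Lindblad models [8], even with all-to-all cross-talk.

**Theorem 2.** *Let $\Lambda=\exp(\sum_XL_X)$, where $L_X$ generates a Markov process on a set $X$ of at most $k$ sites, with escape rates at most $\lambda_X$. Put $\nu=\max_j\sum_{X\ni j}\lambda_X>0$. If*
$$(m-1)(17k\nu)^{1/k}\le q<1-1/m,$$
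*then $\Lambda$ has a decorrelator of rate $q$.*

### B. Twirled noise of arbitrary strength

For additive noise, weakness can be replaced by a necessary and sufficient condition. Let $\psi$ be a character of $\mathcal A^N$, let $|\psi|$ be the number of sites on which it is nontrivial, and let $\hat\mu(\psi)=\mathbb E\,\psi(E)$. Define
$$f=\min_{\psi\ne1}|\hat\mu(\psi)|^{1/|\psi|},\qquad t=1-\frac{mq}{m-1}.$$
Thus $t$ is the factor by which $B_q$ damps a single-site character.

**Theorem 3.** *Let $\Lambda$ be additive with range $\Delta$, and let $0<t\le1$. A decorrelator of rate $q$ can exist only if $t\le f$. One does exist if*
$$t\le\frac{f}{24(m-1)\Delta^2}.$$
*In that case, for explicit noise, it can be sampled exactly in $\mathrm{poly}(N/\delta)$ operations with probability at least $1-\delta$.*

Mitigating the parity $\psi$ by rescaling [7] multiplies the number of shots by $|\hat\mu(\psi)|^{-2}$. Therefore a family of twirled devices of bounded range can be decorrelated at a nontrivial size-independent rate if and only if these overheads are uniformly at most exponential in the weight $|\psi|$.

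### C. The optimal cost of decorrelation

Let $H$ be a $k$-uniform hypergraph on the qubits, with $k\ge2$. Suppose each hyperedge independently flips all its qubits with probability $\lambda$. Let $q_*(H,\lambda)$ be the least rate of a decorrelator. Let $\rho(H)$ be the largest real root of the matching polynomial
$$\varphi_H(\zeta)=\sum_{\text{matchings }F}(-1)^{|F|}\zeta^{N-k|F|}.$$

**Theorem 4.** *For every nonempty family $\mathcal H$ of finite $k$-uniform hypergraphs of degree at most $D$, each with at least one edge,*
$$\lim_{\lambda\to0}\ \lambda^{-1/k}\sup_{H\in\mathcal H}q_*(H,\lambda)=\sup_{H\in\mathcal H}\rho(H).$$
*For pair flips on all graphs of degree at most $D\ge2$, the limit is $2\sqrt{D-1}$.*

The supremum is taken before the limit, so the theorem describes arbitrarily large devices. The condition $\zeta>\rho(H)$ is Shearer's criterion from the Lovász local lemma [22], for probabilities $\zeta^{-k}$ on the line graph of $H$.

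A single hyperedge is a CN model, so the exponent $1/k$ in Sec. II A is optimal. Treating each hyperedge separately would cost about $D\lambda^{1/k}$, whereas Theorem 2 gives $O((D\lambda)^{1/k})$.

### D. Converse statements

Small strength alone is not enough. The following noise has strength $p$, but its errors are switched on by one global coin.

**Proposition 1.** *Let $m=2$, $N\ge 2$ and $\Lambda=\frac12(I+B_p)$ with $0<p\le1/2$. Every decorrelator of rate $q\le1/2$ satisfies $1-2q\le1/(p\sqrt N)$.*

The conversion can also be run backwards.

**Proposition 2.** *Let $\Lambda$ be a CN model of range $\Delta$ whose cluster matrices have all entries at least $b>0$. For $q_-=b^\Delta/(50\Delta^2)$ there is a stochastic matrix $\Gamma'$ with $\Lambda=\Gamma'B_{q_-}$.*

A weak CN detector of this kind thus lies between two TPN detectors in the post-processing order, with both rates independent of $N$.

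## III. Applications

### A. Reconstructed noise models

In practice the decorrelator $\hat\Gamma$ is built from an estimate $\hat\Lambda$. Since $\hat\Gamma$ is stochastic, it does not amplify the calibration error:
$$\max_y\mathrm{TVD}\big((\hat\Gamma\Lambda)(\cdot|y),B_q(\cdot|y)\big)\le\max_y\mathrm{TVD}\big(\Lambda(\cdot|y),\hat\Lambda(\cdot|y)\big).$$
Here TVD is the total variation distance. The left side is the operational distance from the target detector. For a CN model, the right side is at most the sum of the errors in the cluster matrices.

Suppose the clusters and neighbourhoods are known and the range is bounded. Diagonal overlapping tomography [1] estimates all cluster matrices to accuracy $\epsilon/N$, with high probability, from $O(N^2\log N/\epsilon^2)$ circuits. If the weakness condition holds with $p+\epsilon/N$ in place of $p$, Theorem 1 gives a detector within operational distance $\epsilon$ of a TPN detector.

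### B. Mitigation of outcome probabilities

We use two results on population recovery under independent flips of fixed rate $0<q<1/2$. The task is to estimate all probabilities of an unknown distribution on $\{0,1\}^N$ to additive error $\epsilon$.

- For fixed, sufficiently small $\epsilon$, the sample and time complexity is $\exp(\Theta(N^{1/3}))$ [17].
- If the support has at most $s$ strings, $\mathrm{poly}(N,s,1/\epsilon)$ samples and time suffice [18].

**Corollary 1.** *Both upper bounds hold for every explicit readout noise of bounded range that satisfies the sufficient condition of Theorem 1 or Theorem 3 at a fixed rate $0<q<1/2$. For the models of Proposition 2 with fixed $b$ and $\Delta$, the lower bound $\exp(\Omega(N^{1/3}))$ holds for estimators that use only the detector's outcomes on the unknown state.*

*Proof.* For the upper bounds, apply $\Gamma$ to each shot and run the cited algorithm. Take $\delta$ to be a small constant divided by the number of shots. For the lower bound, $\Gamma'$ turns samples with noise $B_{q_-}$ into samples with noise $\Lambda$. ∎

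### C. Spatial and temporal cross-talk in gates

Now let the sites be the noise locations of a circuit, each specified by a qubit and a time. Assume, as in randomized compiling, that the noise does not depend on the inserted Pauli gates. Twirling every location independently turns the noise, including noise with memory, into a random Pauli pattern $E$ with some joint law $\mu$ [9,10].

**Corollary 2.** *Suppose $\mu$ satisfies the sufficient condition of Theorem 1, 2 or 3 with $m=4$ and rate $q$. Before each shot, draw a pattern $g\sim\Gamma(\cdot|0)$ and multiply it into the Pauli gates that close the twirls. The circuit is then subject to exactly independent depolarizing noise, with error probability $q$ at every location.*

*Proof.* The patterns $E$ and $g$ are independent, so $E+g$ has law $(\Gamma\Lambda)(\cdot|0)=B_q(\cdot|0)$. ∎

This needs no gates beyond those of randomized compiling. Under Theorem 1 one may take $q=72\Delta^2\theta$.

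## IV. Discussion

Weak cross-talk of bounded range, once characterized, is no worse than independent noise at a constant multiple of its strength. The comparison is exact and holds shot by shot.

Decorrelation adds noise, so it cannot increase the information in the data. Its use is to make algorithms and theorems for independent errors applicable without a new analysis. The constants in Theorems 1–3 are not optimized, and we make no claim that the devices of [1] meet the condition of Theorem 1. The optimal dependence on $\Delta$ remains open. So does an analogue of Theorem 3 for strong input-dependent noise without twirling.

## V. Methods

#### 1. Expansions over disjoint sets

Put $r=(m-1)(1-q)/q\ge1$, so that $1+r\le(m-1)/q$. With $d$ the Hamming distance, define
$$\|W\|=\max_y\sum_x|W(x|y)|\,r^{d(x,y)}.$$
This norm is submultiplicative by the triangle inequality. It is unchanged by tensoring with an identity.

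Let $W=(W_X)$ be a family of matrices acting on nonempty sets $X$ of sites. Define
$$Z_U(W)=\sum_{\substack{\{X_1,\dots,X_n\}\\ \text{disjoint subsets of }U}}W_{X_1}\cdots W_{X_n},\qquad [W]_a=\max_j\sum_{X\ni j}\|W_X\|e^{a|X|}.$$
The empty family contributes $1$, and we write $Z=Z_{[N]}$. We use the same notation for scalars and for real functions, with the absolute value or supremum norm. For $i\in U$,
$$Z_U=Z_{U\setminus i}+\sum_{i\in X\subseteq U}W_XZ_{U\setminus X}.\tag{3}$$

Given sets $R_j$ with the size bounds of Definition 2, call $T$ *connected* if it is connected in the graph joining $i$ and $j$ when $R_i\cap R_j\neq\emptyset$.

**Lemma 1.** *If $a\ge1/(3\Delta)$ and $0\le s\le e^{1-3a\Delta}/(24\Delta^2)$, then for every $j$*
$$\sum_{T\text{ connected},\ j\in R_T}s^{|T|}e^{3a|R_T|}\le a/2.$$

*Proof.* A graph of degree at most $D$ has at most $(eD)^{\ell-1}$ connected sets of size $\ell$ through a given vertex [26]. Here $D\le\Delta^2$, and at most $\Delta$ sites $i$ have $j\in R_i$. Since $|R_T|\le\Delta|T|$, the sum is at most
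$$\sum_{\ell\ge1}\Delta(e\Delta^2)^{\ell-1}\Big(\frac{e}{24\Delta^2}\Big)^\ell=\frac{e}{(24-e^2)\Delta}<\frac1{6\Delta}\le\frac a2.\qquad∎$$

The next lemma is the standard tree bound under the Kotecký–Preiss condition [21]. Let $\tau(X_1,\dots,X_n)$ count the spanning trees of the intersection graph of the sets $X_i$.

**Lemma 2.** *Let $u\ge0$ satisfy $[u]_a\le a$. Then for every $j$*
$$\sum_{n\ge1}\frac1{n!}\sum_{\substack{X_1,\dots,X_n\\ j\in\bigcup X_i}}\tau(X_1,\dots,X_n)\prod_iu_{X_i}\le[u]_a.$$

*Proof.* Root each tree at a set containing $j$. The left side is at most $\sum_{X\ni j}u_XG(X)$, where $G(X)$ is the exponential generating sum of trees with root $X$, without the weight of the root. Its restrictions to depth at most $h$ satisfy
$$G_0=1,\qquad G_{h+1}(X)=\exp\sum_{Y\cap X\neq\emptyset}u_YG_h(Y).$$
Induction gives $G_h(X)\le e^{a|X|}$. Let $h\to\infty$. ∎

#### 2. The inverse noise matrix

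Small expansions of this form are closed under inversion, even when overlapping terms do not commute. The algebraic input is the Cartier–Foata identity [19].

**Lemma 3.** *If $[W]_{3a}\le a/2$, there is a family $V$ with $[V]_{2a}\le a/2$ and $Z_U(W)^{-1}=Z_U(V)$ for every $U$.*

*Proof.* A *heap* $h$ is a word $X_1\cdots X_n$, taken up to exchanges of adjacent disjoint letters. The product $W_h=W_{X_1}\cdots W_{X_n}$ is well defined. A heap is connected if its intersection graph is connected. Set
$$V_X=\sum_{h\text{ connected, with union }X}(-1)^{|h|}W_h .$$

A heap is determined by its letters and an acyclic orientation of their intersection graph. Equal letters intersect and are totally ordered by this orientation. Each heap of length $n$ therefore corresponds to exactly $n!$ pairs consisting of a sequence $(X_1,\dots,X_n)$ and an acyclic orientation.

A connected multigraph on $n$ vertices with $\tau$ spanning trees has at most $2^{n-1}\tau$ acyclic orientations. This holds for trees and for graphs with a loop. Otherwise, both counts obey deletion–contraction along an edge of a cycle, and induction applies.

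Apply Lemma 2 with $u_X=2\|W_X\|e^{2a|X|}$. It shows that the series for $V_X$ converges absolutely and that $[V]_{2a}\le\frac12[u]_a\le a/2$.

Every heap splits uniquely into connected heaps with disjoint unions. Hence $Z_U(V)=\sum_h(-1)^{|h|}W_h$, summed over heaps in $U$, and this sum also converges absolutely.

For a heap $h$, let $A(h)$ be the set of letters that can be moved to the front. They are pairwise disjoint. In the product $Z_U(W)Z_U(V)$, the coefficient of $W_h$ is
$$\sum_{A\subseteq A(h)}(-1)^{|h|-|A|}.$$
It vanishes unless $h$ is empty, so the product is the identity. ∎

#### 3. Positivity and exact sampling

The next lemma is the induction of Gruber and Kunz [20]. Put $\eta=1-e^{-a}$.

**Lemma 4.** *Let $w$ be real scalars with $[w]_{2a}\le a/2$. Then every $Z_U(w)$ is positive, and $\xi(U,i)=Z_U/Z_{U\setminus i}-1$ satisfies $|\xi(U,i)|\le\eta$.*

*Proof.* We use induction on $|U|$. For $i\in X\subseteq U$, list $X\setminus i$ as $i_1,i_2,\dots$, and put $U_1=U\setminus i$ and $U_{l+1}=U_l\setminus i_l$. Eq. (3) gives
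$$\xi(U,i)=\sum_{i\in X\subseteq U}w_X\prod_{l=1}^{|X|-1}\frac1{1+\xi(U_l,i_l)}.\tag{4}$$
Each factor is positive and at most $e^a$. Hence $|\xi(U,i)|\le ae^{-a}/2\le\eta<1$. ∎

The sampler evaluates Eq. (4) at random. It is in the spirit of the recursive sampler of Anand and Jerrum [24] and the randomized signed expansions of Bakshi, Liu, Moitra and Tang [25].

**Lemma 5.** *Let $\pi_j$ be distributions on $\mathcal A$, and let $w_X(z_X)$ be real functions with $[w]_{2a}\le a/2$. Suppose that, for every $j$ and $\ell$, the nonzero tables $w_X$ with $X\ni j$ and $|X|=\ell$ can be listed and partially averaged in $K^\ell$ operations. Then*
$$P(z)\propto Z(w(z))\prod_j\pi_j(z_j)$$
*can be sampled exactly, in $\mathrm{poly}(N/\delta)$ operations with probability at least $1-\delta$. If $e^a\ge2K$, the expected time is $O(N)$. The constants depend only on $a$ and $K$.*

*Proof.* First fix scalar weights as in Lemma 4. Define a random variable $\sigma(U,i)\in\{0,\pm1\}$ recursively.

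1. Choose $X$ with $i\in X\subseteq U$ with probability $p_X=|w_X|e^{a(|X|-1)}/\eta$. With the remaining probability, return $0$.
2. For each $l<|X|$, draw $n_l\ge0$ with probability $(1-\eta)\eta^{n_l}$. Make $n_l$ independent calls to $\sigma(U_l,i_l)$.
3. Return $\operatorname{sign}(w_X)$ times the product of the negatives of all returned values.

Step 1 is well defined, because
$$\sum_{|X|\ge\ell}p_X\le\frac{e^{-a\ell}\,a/2}{e^a-1}\le e^{-a\ell}.\tag{5}$$
The recursion ends because $U$ shrinks.

We claim that $\mathbb E\sigma=\xi/\eta$. By induction, the calls made for index $l$ contribute the mean
$$\sum_{n\ge0}(1-\eta)\eta^n\big(-\xi(U_l,i_l)/\eta\big)^n=\frac{e^{-a}}{1+\xi(U_l,i_l)}.$$
The claim now follows from Eq. (4).

The expected number of direct recursive calls is
$$\sum_Xp_X(|X|-1)\frac{\eta}{1-\eta}\le\sum_{X\ni i}|w_X|\,|X|\,e^{a|X|}\le\frac1{2e},$$
where we used $\ell\le e^{a\ell}/(ea)$. One evaluation therefore makes fewer than two calls in total, on average.

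Now draw $z_1,\dots,z_N$ in order. At site $j$, propose $z_j\sim\pi_j$. Let $\bar w_X$ be the average of $w_X$ over the later coordinates, drawn from $\prod_{i>j}\pi_i$. The sets in each term of $Z$ are disjoint, so the average of $Z(w)$ is $Z(\bar w)$. Moreover, $Z_{[N]\setminus j}(\bar w)$ does not depend on $z_j$.

The conditional probability of $z_j$ is therefore proportional to $\pi_j(z_j)(1+\xi([N],j))$, computed with the weights $\bar w$. Accept the proposal with probability $(1+\eta\sigma([N],j))/2$, and otherwise propose again. This samples the conditional law exactly. Each trial succeeds with probability at least $e^{-a}/2$, so the expected total number of calls is $O(N)$.

It remains to implement Step 1. Draw a uniform number in $[0,1]$ and accumulate the $p_X$ in order of increasing size. Before listing size $\ell$, stop if a set has already been selected. Also stop, returning $0$, if the number exceeds the accumulated mass by more than $e^{-a\ell}$. This is valid by Eq. (5), and size $\ell$ is listed with probability at most $e^{-a\ell}$.

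If $e^a\ge2K$, a call has constant expected cost. In general, Markov's inequality and a union bound show that, with probability at least $1-\delta$, there are $O(N/\delta)$ calls and none lists a size above $O(\log(N/\delta))$. ∎

#### 4. Proofs of Theorems 1–3

Suppose that $\Lambda^{-1}=Z(V)$. Since $B_q$ is a tensor product, $\Gamma=B_q\Lambda^{-1}$ satisfies
$$\Gamma(z|x)=B_q(z|x)\,Z(w),\qquad w_X=\frac{(b_q^{\otimes X}V_X)(z_X|x_X)}{b_q^{\otimes X}(z_X|x_X)}.\tag{6}$$
Changing one input symbol changes an entry of $b_q^{\otimes X}$ by a factor of at most $r$. Hence $|w_X|\le\|V_X\|$.

If $[V]_{2a}\le a/2$, Lemma 4 shows that $\Gamma$ is positive. Its columns sum to one because those of $\Lambda$ and $B_q$ do. So $\Gamma$ is a decorrelator.

*Proof of Theorem 1.* Let $S_j^g$ shift site $j$ by $g$, and let $\delta_y$ be the point mass at $y$. Define matrices $Q_T$ by
$$Q_T\delta_y=\mathbb E\Big[\prod_{j\in T}(S_j^{E_j}-I)\ \Big|\ y\Big]\delta_y.$$
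Expanding $\prod_j\big(I+(S_j^{E_j}-I)\big)$ gives $\Lambda=\sum_TQ_T$.

By the first range condition, $Q_T$ acts only on $R_T$. By the second, it factorizes over the connected components of $T$. Therefore
$$\Lambda=Z(W),\qquad W_X=\sum_{T\text{ connected},\ R_T=X}Q_T.$$

The product defining $Q_T$ vanishes unless every site of $T$ is faulty. Hence $\|Q_T\|\le s^{|T|}$, where
$$s=(1+r)\theta\le\frac{(m-1)\theta}{q}\le\frac1{24\Delta^2}.$$
Lemma 1 with $a=1/(3\Delta)$ gives $[W]_{3a}\le a/2$. Lemma 3 and Eq. (6) now give the decorrelator.

For sampling, apply Lemma 5 with $\pi_j=b_q(\cdot|x_j)$. We check its listing assumption. A nonzero $V_X$ requires $X$ to be connected in the graph joining sites that lie in a common $R_i$. This graph has degree at most $\Delta^2$, so the candidates of size $\ell$ through a site can be listed in $2^{O(\ell)}$ operations.

For each candidate $X$ and each $U\subseteq X$, compute $Z_U(W)=\sum_{R_T\subseteq U}Q_T$ and invert it to obtain $Z_U(V)$. Eq. (3) then determines the matrices $V_U$ in order of increasing size. The total cost is at most $K^\ell$, for some $K\ge2$ depending only on $\Delta$ and $c$.

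For linear time, take $a=\ln(2K)$. Lemma 1 still applies if $q\ge24(m-1)\Delta^2e^{3a\Delta-1}\theta$. ∎

*Proof of Theorem 2.* Expand $\exp(-\sum_XL_X)$ and split each word into connected components. Components of lengths $n_1,n_2,\dots$ commute and can be interleaved in $n!/\prod_in_i!$ ways. Hence $\Lambda^{-1}=Z(V)$, where
$$V_X=\sum_{n\ge1}\frac{(-1)^n}{n!}\sum_{\substack{(X_1,\dots,X_n)\text{ connected}\\ \bigcup X_i=X}}L_{X_1}\cdots L_{X_n}.$$

We have $\|L_X\|\le\lambda_X(1+r^k)\le\lambda_X((m-1)/q)^k$. For $a=1/(3k)$ this gives $[L]_{3a}\le e/(17k)<a/2$. Connected sequences have $\tau\ge1$, so Lemma 2 with $u_X=\|L_X\|e^{2a|X|}$ yields $[V]_{2a}\le a/2$. Eq. (6) completes the proof. ∎

*Proof of Theorem 3.* Regard $\psi$ as a column vector. Eq. (1) gives $\hat\mu(\psi)\Gamma\psi=t^{|\psi|}\psi$. Stochastic matrices contract the $\ell_1$ norm, so $t^{|\psi|}\le|\hat\mu(\psi)|$. This proves necessity.

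Under the sufficient condition $f>0$, so $\Lambda$ is invertible. Fourier inversion gives
$$\Gamma(x+g|x)=m^{-N}\sum_\psi\frac{t^{|\psi|}\psi(g)}{\hat\mu(\psi)}.$$
Each term factorizes over the connected components of the support of $\psi$. The sum therefore equals $Z(w(g))$, where $w_X$ collects the terms with connected support $T$ and $R_T=X$.

The terms with support $T$ have total modulus at most $s^{|T|}$, where $s=(m-1)t/f\le1/(24\Delta^2)$. Lemmas 1 and 4 give positivity. The tables $w_X$ can be computed directly from the laws of $E_T$, so Lemma 5 with uniform $\pi_j$ gives the sampler. ∎

## Appendix A: Proof of Theorem 4

Let $\varphi_U$ be the matching polynomial of the subhypergraph induced on $U$, with $\varphi_\emptyset=1$. Directly from the definition,
$$\varphi_U=\zeta\varphi_{U\setminus i}-\sum_{\text{edges }S:\ i\in S\subseteq U}\varphi_{U\setminus S},\qquad \varphi_U'=\sum_{i\in U}\varphi_{U\setminus i}.\tag{A1}$$

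Let $\zeta_0$ be the largest real root of any $\varphi_U$. All these polynomials are monic, so they are nonnegative at $\zeta_0$. By Eq. (A1), a zero at $\zeta_0$ passes from $U\setminus i$ to $U$. Hence $\zeta_0=\rho(H)$, and a single edge shows that $\rho(H)\ge1$. Lemma 4 with edge weights $-\zeta^{-k}$ shows that $\rho=\sup_H\rho(H)$ is finite.

If a rate $q$ is achievable, so is every rate in $[q,1/2]$, by adding independent flips. Below we put $q=\zeta\lambda^{1/k}$, and $\Phi_S$ flips all the bits in $S$.

**Lower bound.** Fix $H$, and choose a minimal $U$ with $\varphi_U(\rho(H))=0$. By minimality and Eq. (A1), $\varphi_U'(\rho(H))>0$. Thus $\varphi_U(\zeta)<0$ for all $\zeta$ slightly below $\rho(H)$.

Up to a positive factor, $\Lambda^{-1}$ equals $\prod_S(I-\frac{\lambda}{1-\lambda}\Phi_S)$. Therefore $\Gamma(1_U|0)$ is a positive multiple of
$$\sum_F\Big(\frac{-\lambda}{1-\lambda}\Big)^{|F|}q^{d_F}(1-q)^{N-d_F}.$$
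Here $F$ ranges over sets of edges, and $d_F$ is the Hamming distance from $1_U$ to the sum of those edges modulo two.

We have $k|F|+d_F\ge|U|$, with equality exactly when $F$ is a matching inside $U$. The sum is therefore $\lambda^{|U|/k}(\varphi_U(\zeta)+o(1))$, which is negative for small $\lambda$. Hence $\liminf\lambda^{-1/k}q_*(H,\lambda)\ge\rho(H)$ for every $H$ in the family.

**Upper bound.** Fix $\rho<\zeta_2<\zeta_1<\zeta$. For $v>\rho$, the ratios $\omega_v(U,i)=\varphi_U(v)/(v\varphi_{U\setminus i}(v))$ are positive. In the notation of Eq. (4), they satisfy
$$\omega_v(U,i)=1-v^{-k}\sum_{i\in S\subseteq U}\prod_{l=1}^{k-1}\omega_v(U_l,i_l)^{-1}.\tag{A2}$$
Induction gives $\omega_{\zeta_1}\ge\omega_{\zeta_2}$. Eq. (A2) then gives $1-\omega_{\zeta_1}\le(\zeta_2/\zeta_1)^k(1-\omega_{\zeta_2})$. So, uniformly over the family,
$$\omega_{\zeta_1}\ge c_0:=1-(\zeta_2/\zeta_1)^k>0.$$

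Put $\lambda'=\lambda/(1-2\lambda)$. Then $\Lambda^{-1}=\prod_S(I-\lambda'(\Phi_S-I))=Z(V)$, where $V_X$ sums over connected edge sets with union $X$.

A single edge contributes a term of norm at most $\beta:=\lambda'q^{-k}$, and $\beta\to\zeta^{-k}$ as $\lambda\to0$. A connected set of $n\ge2$ edges covers at most $kn-n+1$ sites. Its term has norm at most
$$(2\lambda')^nq^{-(kn-n+1)}=(2\beta)^nq^{n-1}.$$
At most $D(ekD)^{n-1}$ such sets cover a given site.

Choose $0<\kappa<1$ with $\zeta^{-k}<\kappa^{k-1}\zeta_1^{-k}$. We claim that, for small $\lambda$, the weights in Eq. (6) satisfy $Z_U/Z_{U\setminus i}\ge\kappa\,\omega_{\zeta_1}(U,i)$.

Assume this for smaller sets, and take $\lambda$ small enough that $\beta\le\kappa^{k-1}\zeta_1^{-k}$. Eqs. (3) and (A2) give
$$\frac{Z_U}{Z_{U\setminus i}}\ge\omega_{\zeta_1}(U,i)-\sum_{n\ge2}D(ekD)^{n-1}(2\beta)^nq^{n-1}(\kappa c_0)^{-kn}.$$
The last sum is $O(q)$, uniformly in $H$. It is eventually below $(1-\kappa)c_0$, which proves the claim. Thus $\Gamma$ is positive for all $H\in\mathcal H$ at once. Letting $\zeta\downarrow\rho$ proves the limit.

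For graphs of degree at most $D\ge2$, Heilmann and Lieb [23] proved that $\rho(H)\le2\sqrt{D-1}$. The matching polynomial of a tree is its characteristic polynomial, and the spectral radii of complete $(D-1)$-ary trees tend to $2\sqrt{D-1}$. ∎

## Appendix B: Proofs of the converse statements

*Proof of Proposition 1.* Put $s=1-2p$ and $t=1-2q$. The noise is additive and invertible, so $\Gamma$ adds a random string $g$. The parities of $g$ of weight $\ell$ have mean $\gamma_\ell=2t^\ell/(1+s^\ell)$.

The variance of $\sum_j(-1)^{g_j}$ is $N+N(N-1)\gamma_2-N^2\gamma_1^2$, and it must be nonnegative. Hence
$$\frac1N\ge\gamma_1^2-\gamma_2=\frac{2t^2(1-s)^2}{(1+s)^2(1+s^2)}\ge p^2t^2.\qquad∎$$

*Proof of Proposition 2.* Put $q'=q_-/(1-2q_-)\le b^\Delta/(48\Delta^2)$ and $\Gamma'=\Lambda B_{q_-}^{-1}$. The columns of $\Gamma'$ sum to one. Expanding $B_{q_-}^{-1}=\prod_j(I-q'(\Phi_j-I))$ gives
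$$\frac{\Gamma'(x|y)}{\Lambda(x|y)}=\sum_Tc_T,\qquad c_T=(-q')^{|T|}\sum_{T'\subseteq T}(-1)^{|T\setminus T'|}\frac{\Lambda(x|y+1_{T'})}{\Lambda(x|y)}.$$

The sets $R'_j=\{i:j\in R_i\}$ obey the same size bounds as the sets $R_j$. Flipping $y_j$ changes only those factors of Eq. (2) whose clusters lie in $R'_j$. Hence $c_T$ factorizes over the connected components of $T$ defined by the sets $R'_j$.

Each changed factor grows by at most $1/b$, so
$$|c_T|\le(2q'b^{-\Delta})^{|T|}\le(24\Delta^2)^{-|T|}.$$
Lemmas 1 and 4, applied with the sets $R'_j$, show that $\sum_Tc_T>0$. ∎
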